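# Quickest Flows with Piecewise Linear Inflow-Dependent Transit Times Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a flow over time with inflow-dependent transit times, the time needed to traverse an arc is a non-decreasing function of the rate at which flow enters it. Hall, Langkau, and Skutella gave a fully polynomial time approximation scheme (FPTAS) for the quickest flow problem in this model, with storage at nodes, and proved the problem strongly NP-hard. We show that their scheme cannot be replaced by an exact algorithm of any running time. For continuous piecewise linear transit time functions with rational data, it is undecidable whether the optimal time horizon is at most a given number. This holds for a single commodity on one fixed acyclic graph, without costs, and with or without storage. For two commodities, convex functions with at most two pieces suffice.

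**Key Words.** Network flows over time, Inflow-dependent transit times, Undecidability.

## 1. Introduction

The study of flows over time goes back to Ford and Fulkerson [8]. In their model each arc has a capacity, which limits the rate of inflow, and a transit time. The quickest flow problem asks how soon given demands can be delivered. We denote the optimal time horizon by $T^*$.

*Known results for constant transit times.* A quickest $s$–$t$-flow can be found in strongly polynomial time [4]. Flow over time problems become NP-hard with costs [12], several commodities [10], or time-dependent capacities [3]. Fleischer and Skutella [7] give an FPTAS for quickest multicommodity flows with bounded cost. For rational data, whether a given horizon suffices is decided by a finite linear program on the time-expanded network.

*Flow-dependent transit times.* Köhler and Skutella [14] let the speed on an arc depend on its load, and rule out an approximation scheme unless P = NP. Inflow-dependent transit times are easier to approximate. Köhler et al. [13] obtain a constant factor for one commodity. Hall, Langkau, and Skutella [11] obtain an FPTAS for several commodities with costs and storage. They also prove that the $s$–$t$ problem is strongly NP-hard, with or without storage, for flows with finitely many discontinuities. To our knowledge this is the strongest lower bound published for the model. It leaves room for an exact algorithm of, say, exponential running time.

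*Contribution of this paper.* We prove that no exact algorithm exists. For one commodity and continuous piecewise linear transit time functions with rational data, the question "$T^*\le T$?" is undecidable (Section 5). The graph and the number $T$ can be fixed. The result holds with or without storage, and for measurable flows as well as for flows with finitely many discontinuities. The functions used there have at most five pieces, and some are not convex. With two commodities, convex functions with at most two pieces suffice (Section 6). We do not settle the case of one commodity with convex functions.

An arc whose transit time increases with the inflow rate compresses a decreasing inflow in time. We use this effect to run a computation whose steps occupy geometrically shrinking time intervals (Section 3). The main difficulty is that a flow may wait at nodes and alternate rapidly between rates. This is what makes the FPTAS possible, and it could blur any information carried by the flow. We control both effects with time-dependent prices (Sections 2 and 4), and we use only deductions that remain valid for mixtures of rates.

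Several ingredients are borrowed. Prices are the usual dual variables of continuous-time flow problems [1]. Miller [15] encodes counters by an irrational rotation, and Doyen [5] avoids equality tests in a related setting. Geometrically shrinking computation steps appear in [2]. Arcs with a fast and a slow rate encode binary choices in [11]. Our variable gadgets follow the classical reductions to three-dimensional matching [9] and to two-commodity flow [6].

## 2. Preliminaries

We consider directed graphs, possibly with parallel arcs. Arc $e$ has a capacity $u_e$ and a continuous non-decreasing transit time function $\tau_e\colon[0,u_e]\to\mathbb R^+$. No arc enters a source or leaves a sink. All other nodes are *inner* nodes. A *piecewise linear* function has finitely many pieces and rational data. It may jump unless we call it continuous.

### 2.1. Flows over Time with Inflow-Dependent Transit Times

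A flow with time horizon $T$ consists of measurable functions $f_e\colon[0,\infty)\to[0,u_e]$. Flow entering $e$ at time $\theta$ arrives at time $\theta+\tau_e(f_e(\theta))$, which must be at most $T$ if $f_e(\theta)>0$.

Let $Y_v(\xi)$ be the amount that has arrived at $v$ by time $\xi$, minus the amount that has left. At inner nodes we require $Y_v\ge0$ and $Y_v(T)=0$. The flow is *storage-free* if $Y_v\equiv0$ at all inner nodes. Its value $|f|$ is the total amount reaching the sinks.

With several commodities, $f_e$ is the sum of their rates. Each commodity obeys the conditions on $Y_v$ at all nodes except its own terminals.

We define $T^*$ as the infimum of the horizons of flows that meet the demands, with storage allowed. In [11] flow must arrive strictly before the horizon. A flow with horizon $T$ in our sense has every horizon $T'>T$ in theirs, so $T^*$ is the same under both conventions.

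### 2.2. Prices

Fix $T$ and $P>0$. Sources have price $0$ and sinks have price $P$ at all times. Each inner node $v$ has a continuous, non-increasing, piecewise linear price $p_v\colon[0,\infty)\to[0,P]$ that vanishes from time $T$ on. The *profit* of rate $x$ on $e=(v,w)$ at time $\theta$ is
$$\Pi_e(\theta,x):=x\,\bigl(p_w(\theta+\tau_e(x))-p_v(\theta)\bigr).$$

An arc into a sink is a *drain*. For a drain $e$ and $\theta\in\mathbb R$, let $c_e(\theta)$ be the largest rate $x$ with $\theta+\tau_e(x)\le T$, or $0$ if there is none. A *best rate* maximizes the profit over $[0,c_e(\theta)]$ for a drain, and over $[0,u_e]$ for any other arc. Let $V_e(\theta)$ be the maximum profit, and put
$$d^*:=\frac1P\sum_e\int_0^\infty V_e(\theta)\,d\theta .$$

**LEMMA 1.**

(a) *A storage-free flow with horizon $T$ that uses best rates almost everywhere has value $d^*$.*

(b) *For $k\in\mathbb N$, let $f^k$ be a flow with horizon $T+1/k$ and value at least $d^*$. Along a subsequence, $\int Y_v^k|p_v'|\to0$ for every inner node $v$, and for every arc $e$ and almost every $\theta$, all accumulation points of $f_e^k(\theta)$ are best rates.*

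PROOF. Inner nodes satisfy $p_v(\theta)=\int_\theta^\infty|p_v'|$. By Fubini's theorem, every flow therefore satisfies
$$\sum_e\int\Pi_e(\theta,f_e(\theta))\,d\theta=P|f|+\sum_{v\text{ inner}}\int Y_v|p_v'|. \tag{1}$$
This proves (a).

For (b), put $V_e^k(\theta):=c_e(\theta-1/k)(P-p_v(\theta))$ for a drain leaving $v$, and $V_e^k:=V_e$ for other arcs. Then $V_e^k$ bounds the profit of $f_e^k$, and $\int(V_e^k-V_e)\le Pu_e/k$. By (1),
$$\sum_e\int\bigl(V_e^k(\theta)-\Pi_e(\theta,f_e^k(\theta))\bigr)d\theta+\sum_{v\text{ inner}}\int Y_v^k|p_v'|=O(1/k).$$
All integrands are non-negative, so along a subsequence they tend to zero almost everywhere. The claim follows because profits are continuous in $x$ and $c_e(\theta-1/k)\to c_e(\theta)$ almost everywhere. □

We will use (b) as follows. Let $\psi$ be a smooth function with compact support in an open interval on which $p_v'\le-1$. Then
$$\sum_{e\in\delta^-(v)}\int f_e^k(\theta)\,\psi\bigl(\theta+\tau_e(f_e^k(\theta))\bigr)d\theta-\sum_{e\in\delta^+(v)}\int f_e^k\psi=-\int Y_v^k\psi'\longrightarrow0, \tag{2}$$
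where $\delta^-(v)$ and $\delta^+(v)$ are the arcs entering and leaving $v$. The same holds for each commodity separately, since its stored amount lies between $0$ and $Y_v^k$.

## 3. Scaling Systems

A *scaling system* has finitely many variables, each standing for a subset of $(0,\infty)$. One variable is *forbidden*. There are finitely many rules, of three kinds:

- *facts* $J\subseteq Z_0$, where $J$ is a rational interval;
- *conjunctions* $Z_1\cap\dots\cap Z_r\subseteq Z_0$;
- *scalings* $cZ_1\subseteq Z_0$, where $c\in\{\frac32,\frac23,\frac43,\frac34\}$.

The *least model* is obtained by starting with empty sets and applying the rules repeatedly. It is a countable union of stages, each consisting of finitely many intervals.

Fix a counter machine $M$ that, on input $n$, runs the $n$th program on $n$. It accepts if the result is $0$ and rejects if the result is any other number. No decidable set contains all accepted inputs and no rejected input. Moreover, the set of rejected inputs is complete for the recursively enumerable sets [16], [17].

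### 3.1. Register Programs

A *register program* has finitely many states and registers. In each non-halting state it either assigns $x:=cy$, with $c\in\{1,\frac32,\frac23,\frac43,\frac34\}$, or branches according to whether $x<y$ or $y<x$. A run is *proper* if all register values lie in $(1,2)$ and compared values are never equal.

**LEMMA 2.** *There is a register program with the following property. From $n$ one can compute rational initial values for which the run is proper and accepts, rejects, or continues forever exactly as $M$ does on $n$.*

PROOF. Define a bijection $\rho$ of $[1,2)$ by $\rho(x)=3x/2$ for $x<4/3$ and $\rho(x)=3x/4$ otherwise. On the scale $\log_2x$, this is a rotation by the irrational number $\log_2(3/2)$. The points $\alpha_a:=\rho^a(5/4)$, $a\ge0$, are therefore distinct and dense.

Each $\alpha_a$ has a factor $5$ in its numerator and so differs from $9/8$, $4/3$, and $3/2$. Keeping constants in registers, a program can apply $\rho$ or $\rho^{-1}$ to $\alpha_a$ after a proper comparison with $4/3$ or $3/2$. We represent counter value $a$ by $\alpha_a$. It remains to test for zero.

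We keep three more registers $g,l,r$. Between simulated steps they satisfy the following invariant:

- $g=\alpha_N$, where $N$ is at least every counter value;
- $l,r\in\{9/8,4/3,\alpha_1,\dots,\alpha_N\}$;
- the interval $(l,r)$ contains $\alpha_0$ but none of $\alpha_1,\dots,\alpha_N$.

Initial values with $N=n$ are computable.

Before each step of $M$, repeatedly replace $g$ by $\rho(g)$. Set $l:=g$ whenever $l<g<\alpha_0$, and $r:=g$ whenever $\alpha_0<g<r$. Stop when both $l$ and $r$ have changed. This happens by density, and all comparisons are proper because $g$ is always a new point.

Now $l$ and $r$ are orbit points whose indices exceed all counter values. A counter is zero exactly if its register lies in $(l,r)$, and both comparisons are proper. Since $N$ has increased, the invariant holds after the step. □

### 3.2. From Programs to Scaling Systems

**LEMMA 3.** *Fix a rational $\eta>0$. From $n$ one can compute a scaling system, in which only the intervals in the facts depend on $n$, whose least model has the following properties.*

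(a) *All sets lie in $(0,\eta/2)$.*

(b) *The forbidden set contains an interval of positive length if $M$ rejects $n$, and is empty otherwise.*

(c) *If $M$ halts on $n$, all sets are finite unions of rational intervals.*

PROOF. We write $Z(\theta)$ for $\theta\in Z$. We may use rules of the form
$$Z_1(c_1\theta)\wedge\dots\wedge Z_r(c_r\theta)\to Z_0(c_0\theta),$$
where each $c_i$ is a product of integer powers of $2$ and $3$. Indeed, $3/2$ and $4/3$ generate these numbers, so such a rule can be split into basic rules with new variables. The new sets are scaled copies of old ones, or intersections of such copies.

Configuration $i\ge0$ of the program in Lemma 2 is encoded in the *row* $I_i:=8^{-i}[1,2)$. For each state $q$, the set $Q_q$ is to be the union of the rows in which the state is $q$. For a register with value $x$, two sets $L_x$ and $R_x$ are to meet the row in $8^{-i}[1,x)$ and $8^{-i}[x,2)$. Facts provide row $0$.

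For each non-halting state $q$ and each register $y$ not assigned in $q$, we add
$$Q_q(\theta)\wedge L_y(\theta)\to L_y(\theta/8),\qquad Q_q(\theta)\wedge R_y(\theta)\to R_y(\theta/8).$$

If $q$ assigns $x:=cy$ and continues with $q'$, we add $Q_q(\theta)\to Q_{q'}(\theta/8)$ and
$$\begin{aligned}
Q_q(\theta)\wedge L_y(\theta/c)&\to L_x(\theta/8), & Q_q(\theta)\wedge Q_q(2\theta/c)&\to L_x(\theta/8),\\
Q_q(\theta)\wedge R_y(\theta/c)&\to R_x(\theta/8), & Q_q(\theta)\wedge Q_q(\theta/(2c))&\to R_x(\theta/8).
\end{aligned}$$
A factor in $(1/4,4)$ never takes a point of one row into another row. After normalizing the row to $[1,2)$, the first two rules fire on $([c,cy)\cup[c/2,c))\cap[1,2)=[1,cy)$. The other two fire on $([cy,2c)\cup[2c,4c))\cap[1,2)=[cy,2)$.

For each outcome $x<y$ of a comparison in $q$, with successor $q'$, we take a new variable $B$ and add
$$Q_q(\theta)\wedge R_x(\theta)\wedge L_y(\theta)\to B(\theta),\qquad B(\theta)\to Q_{q'}(\theta/8),$$
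$$B(\theta)\wedge Q_q(c\theta)\to B(c\theta)\qquad\text{for } c\in\{3/2,3/4\}.$$
If $x>y$, then $B$ misses the row. If $x<y$, then $B$ contains the normalized interval $[x,y)$ and is closed under $\rho$, so it fills the row.

The intended sets are thus closed under all rules, and induction on $i$ shows that they are derived. Hence they form the least model. Declaring the variable of the rejecting state forbidden gives (b) and (c). All sets are bounded independently of $n$, so multiplying the facts by a small rational constant gives (a). □

## 4. Stations and Switches

From now on $T:=2P+5$, where $P$ is a large integer. Each inner node has an *offset* between $2P$ and $2P+3$. Its *local time* is real time minus the offset. The *local transit time* of an arc between inner nodes is the local time of arrival minus the local time of departure. Times are local unless stated otherwise.

A node of *level* $\sigma\ge1$ has the price
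$$p^\sigma(\theta):=\min\{P,\ \sigma\max\{1-\theta,0\}\}.$$
Its *window* is the interval $(1-P/\sigma,1)$, on which this price has slope $-\sigma$.

### 4.1. Stations

We first create time-dependent supplies. For this we only need convex transit time functions of the form
$$\tau(x)=a+a'\max\{x-a'',0\},\qquad a,a',a''\ge0. \tag{3}$$

**LEMMA 4.** *Let $v$ have rational level $\sigma$, let $b$ be a piecewise linear function on its window, and let a bound $B$ be given. One can compute arcs from $s$ to $v$ and from $v$ to $t$, of the form (3), with the following properties.*

(a) *At almost every entry time, each arc either has a unique best rate, or none of its best rates moves flow into or out of $v$ during the window. At best rates, the arcs supply $v$ at net rate $b$ during the window.*

(b) *With piecewise linear best rates, the arcs can remove any given net rate before the window, and supply any given net rate from the end of the window until real time $T$. These given rates must be piecewise linear with values in $[0,B]$.*

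(c) *The number of arcs is bounded in terms of the number of pieces of $b$.*

PROOF. Put $R:=P/\sigma$ and let $\beta>0$. For $r\in[0,R]$, consider an arc from $s$ with capacity $R/\beta$ and transit time $\max\{\beta x-r,0\}$. We measure its entry times by the clock of $v$. At time $\theta<1$, the rate $x=y/\beta$ has profit
$$\frac y\beta\;p^\sigma\bigl(\theta+\max\{y-r,0\}\bigr).$$
The unique maximizer is the point $y\in[r,R]$ closest to $(1-\theta+r)/2$. While $r<y<R$, this flow arrives at time $\xi=1-y$, which advances half as fast as $\theta$. The arc is available from time $-2P\le1-2R$ on. During the window it therefore delivers the rate
$$2(1-\xi)/\beta\quad\text{for }\xi<1-r,\qquad r/\beta\quad\text{for }\xi>1-r.$$
Flow entering at $\theta\ge1$ misses the window, and we choose rate zero there.

Take such arcs for $r=0$, for $r=R$, and for each $r$ such that $b$ jumps at $1-r$. Let $S$ be their total arrival rate. On the window, $S\ge R/\beta$, the slopes of $S$ are at most $-2/\beta$, and $S$ drops by $r/\beta$ at each jump of $b$. For small $\beta$, the function $D:=S-b$ is thus positive and strictly decreasing. Extend $D$ by zero after the window and by a large constant before it.

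In real time, $D$ is a finite sum of functions that equal some $u$ up to a time $\theta_1$ and fall linearly to zero at a time $\theta_2\ge\theta_1$. For each summand, add a drain with capacity $u$ and transit time $T-\theta_2+(\theta_2-\theta_1)x/u$. The summand is then the function $c_e$ of this drain.

During the window, $c_e$ is the unique best rate, so the net supply is $S-D=b$. Before the window, every rate on a drain is best, which gives the first part of (b). For the second part, add an arc from $s$ of capacity $B$ whose constant transit time is the real time at which the window ends. Its profit is always zero. Part (c) is clear from the construction. □

A node equipped in this way is a *station*.

**OBSERVATION 1.** *If the network contains a station and the total demand is $d^*$, then $T^*\ge T$.*

Indeed, a flow of value $d^*$ with horizon $T'<T$ would use best rates almost everywhere, by Lemma 1(b) applied to a constant sequence. But some drain has $\theta_1<\theta_2$, and during $(\theta_1,\theta_2)$ its unique best rate arrives exactly at time $T$.

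### 4.2. Switches

A *switch* has rational parameters $(\sigma_1,\sigma_2,\kappa)$ with $\sigma_1>\sigma_2>1$ and $\kappa>0$. For $j=1,2$ put
$$x_j:=\frac{\kappa}{\sigma_j-1},\qquad\gamma_j:=1-\frac1{\sigma_j},\qquad\mu:=\frac{\sigma_1-\sigma_2}{\sigma_1+\sigma_2},\qquad\Delta_1:=0,\quad\Delta_2:=2\mu .$$
There are two kinds of switches, which depend on a small constant $\eta>0$:

| Kind | $\omega$ | $x_j(\theta)$ | $\varphi_j$ |
|---|---|---|---|
| plain | $1$ | $x_j$ | $1$ |
| scaling | $1-\eta/2$ | $(1-\theta/2)x_j$ | $1-\gamma_j/2$ |

The *main arc* of the switch leads from its *tail*, a station of level $1$, to a new node $w$. It has capacity $x_2$ and local transit time
$$\tau(x)=\Delta_j-\gamma_j\bigl(1-\max\{x/x_j,\omega\}\bigr),$$
with $j=1$ on $[0,x_1]$ and $j=2$ on $[x_1+\delta,x_2]$. Here $\delta>0$ is small, and we interpolate linearly on $[x_1,x_1+\delta]$.

For $j=1,2$, an *exit* arc of large capacity and local transit time $-\Delta_j$ leads from $w$ to the $j$th *head*, a station of level $\sigma_j$. The tail, $w$, and the heads have offsets $2P$, $2P+1$, and $2P+3$, so all real transit times are positive.

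The price of $w$ is
$$p_w(\xi):=\max\{p^{\sigma_1}(\xi),\ p^{\sigma_2}(\xi-2\mu)\}.$$
It equals $P$ until $\theta_0:=1-P/\sigma_1$. It then has slope $-\sigma_1$ until $\mu$, and slope $-\sigma_2$ until it vanishes at $1+2\mu$. Every rate is best on an exit that attains the maximum in $p_w$. On an exit that does not, only zero is best.

**LEMMA 5.** *Fix finitely many parameter triples. If $P$ is large enough, and then $\eta$ and $\delta$ are small enough, the main arc of every such switch has the following properties.*

(a) *For $\theta\in(0,\eta)$, the best rates are exactly $x_1(\theta)$ and $x_2(\theta)$. Rate $x_j(\theta)$ reaches $w$ at time $\Delta_j+\varphi_j\theta$.*

(b) *For $\theta\notin[0,\eta]$, either the best rate is unique, or no best rate reaches $w$ during $W:=(0,\eta/2)\cup(2\mu,2\mu+\eta/2)$.*

(c) *For $\theta\notin[0,\eta]$, there is a piecewise linear choice of best rates that is zero whenever the maximum profit is zero and that reaches $w$ at a piecewise linear rate.*

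PROOF. Note that $-1<\tau<2$. The maximum profit is zero exactly if $\theta\le1-P$ or $\theta+\tau(0)\ge1+2\mu$. In these cases no rate arrives during $W$. Assume from now on that it is positive.

*Early times.* If $\theta\le\theta_0-2$, every rate arrives at price $P$, so $x_2$ is the unique best rate. If $\theta_0-2\le\theta\le\theta_0+1$, the price difference is $\gamma_1P+O(1)$ for every rate. For large $P$, the rate $x_2$ then beats all rates up to $x_1+\delta\le(x_1+x_2)/2$. On $[x_1+\delta,x_2]$ the profit has derivative $\gamma_1P-O(1)>0$. Again $x_2$ is the unique best rate.

Now let $\theta>\theta_0+1$, so that all rates arrive after $\theta_0$. Wherever the profit is positive on $[x_1,x_1+\delta]$, its derivative is at most $P-x_1\mu/\delta<0$. Where $\tau$ is constant, a positive profit increases with $x$. Hence all best rates lie in $X_1\cup X_2$, where $X_j:=[\omega x_j,x_j]$.

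On $X_j$ the profit is $\Pi(\theta,x_j)+O(\eta)$, uniformly in $\theta$. For $\theta\le1$ we have
$$\begin{aligned}
\Pi(\theta,x_1)&=\kappa(1-\theta)+x_1(\sigma_1-\sigma_2)\max\{\theta-\mu,0\},\\
\Pi(\theta,x_2)&=\kappa(1-\theta)+x_2(\sigma_1-\sigma_2)\max\{-\theta-\mu,0\}.
\end{aligned}\tag{4}$$
Choose a small rational $\varepsilon>0$, and let $\eta$ be small compared with $\varepsilon$.

*Case 1: $|\theta|\le\mu-\varepsilon$.* Rates in $X_j$ arrive where $p_w$ has slope $-\sigma_j$. For $y\in[\omega,1]$ and both values of $j$,
$$\Pi(\theta,yx_j)=\kappa\,y\,(2-\theta-y). \tag{5}$$
The best $y$ is the point of $[\omega,1]$ closest to $1-\theta/2$. This gives (a). The best rate in $X_j$ arrives within distance $\mu$ of $\Delta_j$. It arrives before $\Delta_j$ if $\theta<0$, and after $\Delta_j+\eta/2$ if $\theta>\eta$. This gives (b) and (c).

*Case 2: $|\theta\mp\mu|\le\varepsilon$.* Arrivals are close to $-\mu$, $\mu$, or $3\mu$, so (b) holds. On $X_j$ the profit is the maximum of two quadratics, one for each slope $-\sigma_i$ of $p_w$. An interior maximizer would be a critical point of a quadratic attaining this maximum. As $\varepsilon,\eta\to0$, the derivative of such a quadratic tends to
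$$(\sigma_j-1)(1\mp\mu)-\sigma_i\gamma_j=(\sigma_j-1)\bigl(1\mp\mu-\sigma_i/\sigma_j\bigr).$$
This is non-zero, because $\sigma_2/\sigma_1<1-\mu<1<1+\mu<\sigma_1/\sigma_2$. So best rates are endpoints of $X_1$ or $X_2$. Their profits are piecewise linear in $\theta$. We can thus choose a piecewise constant best rate with rational breakpoints, which gives (c).

*Case 3: $|\theta|\ge\mu+\varepsilon$.* By (4), best rates lie in $X_2$ if $\theta\le-\mu-\varepsilon$, and in $X_1$ if $\mu+\varepsilon\le\theta\le1$. They also lie in $X_1$ for $1\le\theta\le1+\mu$, where $\Pi(\theta,x_1)\ge x_1\sigma_2\mu$ and $\Pi(\theta,x_2)=0$. For larger $\theta$, rates in $X_2$ have no profit.

On the relevant set $X_j$, all profitable rates arrive on a single linear piece of $p_w$. Either $X_j$ is a point, or the profit, where positive, is a strictly concave quadratic. The best rate is therefore unique and piecewise linear in $\theta$. On each piece its arrival time has slope $1$ or $(\sigma+\sigma')/(2\sigma)\ge1/2$, where $-\sigma$ and $-\sigma'$ are the price slopes at $w$ and at the tail. This gives (b) and (c). □

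The *background flow* of a switch is the flow in (c), continued along exit 1 before time $\mu$ and along exit 2 afterwards. It uses best rates, leaves the tail only when the price there is below $P$, and reaches a head only when the price there is positive.

During $(0,\eta)$, a *setting* $\lambda\colon(0,\eta)\to[0,1]$ specifies how much the second best rate is used. The corresponding *signal flow*

- leaves the tail at time $\theta$ at rate $(1-\lambda(\theta))x_1(\theta)+\lambda(\theta)x_2(\theta)$;
- reaches the first head at time $\varphi_1\theta$ at rate $(1-\lambda(\theta))x_1(\theta)/\varphi_1$;
- reaches the second head at time $\varphi_2\theta$ at rate $\lambda(\theta)x_2(\theta)/\varphi_2$.

A setting with values in $\{0,1\}$ describes an actual flow at best rates. Fractional settings arise as limits of rapid alternation, like the weakly inflow-preserving flows of [11].

## 5. Undecidability for One Commodity

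**THEOREM 1.** *There are an acyclic graph with terminals $s,t$ and an integer $T$ with the following property. From $n$ one can compute rational capacities, a rational demand, and continuous piecewise linear transit time functions with at most five pieces, such that:*

(i) *If $M$ does not reject $n$, then $T^*=T$, and a storage-free flow with horizon $T$ meets the demand. If $M$ accepts $n$, this flow is piecewise linear.*

(ii) *If $M$ rejects $n$, then $T^*>T$.*

### 5.1. The Network

We start from the system in Lemma 3. We connect switches at stations and *prescribe* the net signal flow of each station during $(0,\eta)$.

A *port* of weight $a$ for a function $z$ is a pair of exits, to heads of the same level, that deliver the signal rates $az$ and $a(1-z)$. Exchanging the two exits gives a port for $1-z$.

*Variables.* Suppose that a variable needs $r$ ports, with levels $\sigma^{(i)}\in(1,10)$ and constant weights $a^{(i)}$. Let $e_i$ be a plain switch with parameters $(10,\sigma^{(i)},a^{(i)}(\sigma^{(i)}-1))$, so that its rate $x_2$ is $a^{(i)}$.

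Let $e_i'$ be a plain switch with $\sigma_1=10$ that has the same $x_1$ as $e_i$ and the same difference $x_2-x_1$ as $e_{i+1}$. Indices are taken modulo $r$. Such a switch exists: take $\kappa=9x_1$ and $\sigma_2=1+9x_1/x_2$.

Let $e_i'$ share its first head with $e_i$ and its tail with $e_{i+1}$. The signal flow at each shared station is a non-constant affine function of the sum of the two settings. We prescribe the value that makes this sum $1$.

Take a second copy $\bar e_i,\bar e_i'$ of this ring. Let $e_i'$ and $\bar e_i'$ share their second head, again prescribing that their settings sum to $1$. Together, these prescriptions say exactly that all $e_i$ and $\bar e_i'$ have one setting $z$, and all $\bar e_i$ and $e_i'$ have the setting $1-z$. The second exits of $e_i$ and $\bar e_i$ form the $i$th port.

*Clauses.* Suppose that we have ports of one level for functions $\ell_0,\dots,\ell_r$, with weights $a_0,\dots,a_r$, and an interval $J\subseteq(0,\eta/2)$. Lead the exits delivering $a_i\ell_i$ to a new station $v$, and the other exits to a new station $\bar v$. Add a *slack arc* $(v,\bar v)$ with large capacity and transit time zero. Every rate on it is best.

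Prescribe net signal inflow $a_0\mathbf 1_J$ at $v$ and $\sum_ia_i-a_0\mathbf 1_J$ at $\bar v$. A non-negative rate on the slack arc can meet these prescriptions exactly if
$$\sum_{i=0}^ra_i\ell_i\ge a_0\qquad\text{on }J. \tag{6}$$
We always ensure $a_i\ge a_0>0$ on $J$. Then (6) holds wherever some $\ell_i$ equals $1$. Conversely, (6) forces $\ell_0=1$ wherever $\ell_1=\dots=\ell_r=0$. Unless stated otherwise, $J=(0,\eta/2)$.

*Facts and conjunctions.* Write $z_i$ for the setting of variable $Z_i$. We use ports of level $2$ and weight $1$. A fact $J\subseteq Z_0$ becomes the clause $z_0\ge1$ on $J$. A conjunction becomes $z_0+\sum_{i\ge1}(1-z_i)\ge1$. For the forbidden variable we add $1-z\ge1$.

*Scalings.* The scaling switches with parameters $(9,\frac32,1)$ and $(8,2,1)$ have
$$(\varphi_1,\varphi_2)=(5/9,\,5/6)\qquad\text{and}\qquad(\varphi_1,\varphi_2)=(9/16,\,3/4).$$
For a rule $cZ_1\subseteq Z_0$, choose one of them and $\{i,j\}=\{1,2\}$ with $c=\varphi_j/\varphi_i$. Take two copies with a common tail, and prescribe the outflow $x_1(\theta)+x_2(\theta)$ there. Their settings are then $y$ and $1-y$ for some $y$.

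For $h=1,2$, their $h$th exits form a port of level $\sigma_h$ for $y(\xi/\varphi_h)$. Its weight is $A_h(\xi):=x_h(\xi/\varphi_h)/\varphi_h$ for $\xi<\varphi_h\eta$, and zero afterwards. On $(0,\eta/2)$ we have $x_h\le A_h\le2x_h$. Using ports of $Z_1$ and $Z_0$ at levels $\sigma_i$ and $\sigma_j$, add the clauses
$$\begin{aligned}
A_i(\xi)\,y(\xi/\varphi_i)+2x_i\,(1-z_1(\xi))&\ge A_i(\xi),\\
x_j\,z_0(\xi)+A_j(\xi)\,\bigl(1-y(\xi/\varphi_j)\bigr)&\ge x_j .
\end{aligned}\tag{7}$$

*Terminals.* Only finitely many switch parameters occur, and they do not depend on $n$ or $\eta$. Fix $P,\eta,\delta$ by Lemma 5. Apply Lemma 4 to each station, with a sufficiently large $B$ and with $b$ equal to its net background outflow plus its prescribed net signal outflow.

The demand is $d^*$. It is rational and computable, since each $V_e$ is piecewise quadratic with rational data.

The graph is acyclic, and by Lemma 4(c) its size is bounded independently of $n$. Padding with terminal arcs of transit time $2T$ makes it the same for all $n$. By Observation 1, $T^*\ge T$.

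### 5.2. Analysis of the Reduction

**LEMMA 6.** *Statement (i) of Theorem 1 holds.*

PROOF. Set each variable to the indicator function of its set in the least model. For a scaling rule, put $y(\theta):=z_1(\varphi_i\theta)$. The forbidden set is empty and all rules hold, so every clause is satisfied. All settings take values in $\{0,1\}$.

Send the background and signal flows, put the surplus of each clause on its slack arc, and balance each station by Lemma 4. The result is a storage-free flow with horizon $T$ that uses best rates. By Lemma 1(a), its value is $d^*$. If $M$ accepts $n$, the flow is piecewise linear by Lemma 3(c). □

**LEMMA 7.** *If $T^*\le T$, there are settings and non-negative slack rates that meet the prescriptions almost everywhere on $(0,\eta)$ at all tails, and almost everywhere on $(0,\eta/2)$ at all heads.*

PROOF. Take flows $f^k$ with horizon $T+1/k$ that meet the demand, and pass to the subsequence in Lemma 1(b). For a main arc $e$, let $\lambda^k$ be the indicator function of $\{\theta\in(0,\eta):f_e^k(\theta)>x_1+\delta\}$. By Lemma 5(a),
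$$f_e^k(\theta)-(1-\lambda^k(\theta))x_1(\theta)-\lambda^k(\theta)x_2(\theta)\longrightarrow0$$
for almost every $\theta\in(0,\eta)$. Pass to a further subsequence along which the $\lambda^k$ and the rates on all exits and slack arcs converge weakly\* in $L^\infty$. Let $\lambda$ be the limit of $\lambda^k$.

Apply (2) at the node $w$ of this switch, with $\psi$ supported in one of the intervals of $W$. By Lemma 5(b) and dominated convergence, entry times outside $[0,\eta]$ contribute the background flow in the limit. Entry times in $(0,\eta)$ contribute
$$\int_0^\eta\Bigl[(1-\lambda(\theta))\,x_1(\theta)\,\psi(\varphi_1\theta)+\lambda(\theta)\,x_2(\theta)\,\psi(2\mu+\varphi_2\theta)\Bigr]d\theta .$$
During $(\Delta_j,\Delta_j+\eta/2)$, zero is the only best rate on the exit other than $j$. So during $(0,\eta/2)$, the limit flow on exit $j$ delivers exactly the background flow plus the signal flow of the setting $\lambda$.

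Now apply (2) at a station, with $\psi$ supported in the interval named in the lemma. By Lemma 4(a) and dominated convergence, the terminal arcs contribute $\int b\psi$ in the limit. The background terms cancel by the choice of $b$. What remains is the prescription, tested against $\psi$. Since $\psi$ is arbitrary, the lemma follows. □

PROOF OF THEOREM 1. It remains to show (ii). Suppose that $T^*\le T$, and take the settings from Lemma 7. They satisfy all clauses almost everywhere.

We claim that each variable equals $1$ almost everywhere on its set in the least model. We use induction on the stages. For facts and conjunctions, the claim follows from (6). For a scaling rule, suppose that $z_1=1$ almost everywhere on a set $A\subseteq Z_1$. Both $A$ and $cA$ lie in $(0,\eta/2)$ by Lemma 3(a). By (7), $y=1$ almost everywhere on $A/\varphi_i$, and then $z_0=1$ almost everywhere on $cA$. There are countably many stages, so the claim follows.

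The forbidden variable is zero almost everywhere on $(0,\eta/2)$. Its set therefore has measure zero, and by Lemma 3(b), $M$ does not reject $n$. □

**COROLLARY 1.** *Consider $s$–$t$ instances with rational data and continuous piecewise linear transit time functions.*

(a) *It is undecidable whether the infimum of the feasible time horizons is at most a given integer $T$. This remains true if storage is forbidden, if flows may have only finitely many discontinuities, or both.*

(b) *With storage, the question "$T^*\le T$?" is complete for the complements of recursively enumerable sets.*

(c) *No computable function assigns to each instance a positive rational that is at most $T^*-T$ whenever $T^*>T$.*

PROOF. In each variant of (a), a decision procedure would separate the accepted inputs of $M$ from the rejected ones.

The FPTAS [11, Theorem 2] computes, for each $\varepsilon>0$, a horizon $T_\varepsilon$ with $T^*\le T_\varepsilon\le(1+\varepsilon)T^*$. Thus $T^*>T$ holds exactly if $T_\varepsilon>(1+\varepsilon)T$ for some $\varepsilon=1/k$. This condition is recursively enumerable, and Theorem 1 gives hardness, which proves (b). A function as in (c) would let a single run of the FPTAS decide the question. □

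## 6. Two Commodities with Convex Transit Times

Only the main arcs of switches have non-convex transit time functions. With two commodities, the composition of the flow can carry the signal, and switches are not needed.

**THEOREM 2.** *Theorem 1 also holds for two commodities with all transit time functions of the convex form (3).*

PROOF. Call the commodities red and blue, and give them separate terminals. Each station has a color and is joined to the terminals of that color. Nodes of level $1$ have offset $2P$, and nodes of levels $2$ and $3$ have offset $2P+1$. Arcs within a level have transit time zero and, unless specified, large capacity. All rates on them are best.

*Lifts.* A *lift* is an arc from level $1$ to level $\sigma\in\{2,3\}$ with capacity $2$ and local transit time
$$-(1-1/\sigma)\bigl(1-\max\{x/2,\omega\}\bigr).$$
It is plain if $\omega=1$ and scaling if $\omega=1-\eta/2$. We take $P$ large and $\eta$ small.

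Whenever the maximum profit is positive, the unique best rate is $2y$, where $y$ is the point of $[\omega,1]$ closest to $1-\theta/2$. For $\theta\le2-P/\sigma$, this follows as for early times in Lemma 5. For $2-P/\sigma\le\theta\le1$, the profit is $2(\sigma-1)y(2-\theta-y)$, as in (5). For $\theta>1$, the profit decreases on $[\omega,1]$ wherever it is positive.

During $(0,\eta)$, the best rate $x(\theta)$ is $2$ on a plain lift and $2-\theta$ on a scaling lift. It arrives at time $\varphi\theta$. Here $\varphi=1$ for a plain lift, while a scaling lift has $\varphi=3/4$ if $\sigma=2$ and $\varphi=2/3$ if $\sigma=3$. At other entry times, no best rate arrives during $(0,\eta/2)$. The profitable best rates at those times form the background flow.

*Variables.* Each variable has two red stations, joined by two internally disjoint paths of new nodes that are not stations. Either neither path contains a lift, in which case we put $\varphi:=1$, or each contains one copy of the same lift. We prescribe outflow $1$ on $(0,\eta)$ at the first station, which has level $1$, and inflow $1/\varphi$ on $(0,\varphi\eta)$ at the second.

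If there are lifts, one blue station has arcs to both their tails, and another has arcs from both their heads. These two stations send and receive the background flow. In addition, we prescribe outflow $2x(\theta)-1$ on $(0,\eta)$ at the first, and inflow $(2x(\xi/\varphi)-1)/\varphi$ on $(0,\varphi\eta)$ at the second.

Let $z$ and $1-z$ be the red rates entering the first and second path. Each occurrence of the literal $z$ gets an arc on the second path, and each occurrence of $1-z$ gets an arc on the first. These arcs have their own endnodes. Their capacity $a$ is $1$ before a lift and $1/\varphi$ behind it. The arc of a literal $\ell$ thus leaves room $a\ell$ for blue flow, where $\ell$ is evaluated at $\xi/\varphi$ behind a lift.

*Clauses.* A clause has two blue stations. The first has arcs to the tails of its literal arcs, and the second has arcs from their heads. We prescribe outflow and inflow $a_0\mathbf 1_J$, where $a_0$ is the capacity of the arc for $\ell_0$. Facts, conjunctions, and the forbidden variable give the clauses of Section 5.1, now at level $1$. The variables of the scaling system have no lifts.

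For a rule $cZ_1\subseteq Z_0$, take new variables $y_1,y_0$ with the clauses $y_1+(1-z_1)\ge1$ and $z_0+(1-y_0)\ge1$ at level $1$. Give them lifts to a common level, plain for one variable and scaling for the other, whose factors satisfy $\varphi^{(1)}/\varphi^{(0)}=c$. Behind the lifts, add a clause with $\ell_0=y_0(\xi/\varphi^{(0)})$ and two occurrences of $1-y_1(\xi/\varphi^{(1)})$. These two occurrences have total weight at least $2\ge a_0$.

Equip the stations and pad the graph as before. It is again acyclic.

*Demands and statement (i).* Use the indicator functions of the least model, with $y_1=z_1$ and $y_0=z_0$. Send red flow along the paths, and fill each lift to its best rate with blue flow. Send the blue flow of each clause through its literal arcs, and balance the stations.

Literal arcs have zero profit, so their capacities do not affect $d^*$. If we disregard these capacities, the flow just described exists for every $n$ and has value $d^*$ by Lemma 1(a). The amounts it draws from the two sources depend only on the prescriptions and the background flow. They are rational and computable, and we take them as the demands. If $M$ does not reject $n$, every clause has enough room on its literal arcs. Together with Observation 1, this proves (i).

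*Statement (ii).* Suppose that $T^*\le T$. Take a sequence as in Lemma 1(b) along which the rates of both colors converge weakly\*. No red flow enters a blue station, since from such a station it could not reach the red sink. So red flow stays on the variable paths.

By (2) and Lemma 4(a), the limit red rates on the level-1 parts of the two paths of a variable are $z$ and $1-z$ on $(0,\eta)$, for some $z$ with values in $[0,1]$. On a lift, the total rate converges almost everywhere on $(0,\eta)$, so the arrival time converges to $\varphi\theta$. Hence the limit red rates behind the lifts are $z(\xi/\varphi)/\varphi$ and $(1-z(\xi/\varphi))/\varphi$ on $(0,\eta/2)$.

In the limit, the second station of a clause receives rate $a_0$ on $J$ from the heads of the literal arcs, and all of this flow is blue. By (2), each such head passes on at most the room $a\ell$ left on its arc. Thus (6) holds almost everywhere for every clause. The induction in the proof of Theorem 1 now shows that $M$ does not reject $n$. □
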